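# Rank Recovery and Oracle Expansions in Low-Rank Interaction Regression with Over-Specified Rank and Many Loci

Claude

*Autonomous unpublished manuscript*

**Summary.** The low-rank model of Hung et al. (2016) for gene–gene interactions is fitted by ridge-penalized likelihood with a working rank $r$. Its asymptotic normality is known for a fixed number $p$ of loci, at regular points of the parametrization. We study the global maximizer of the same criterion when $r$ is any upper bound on the true rank, including $r=p$, and $p\log^3n=o(n)$. Errors are normal, and genotypes are bounded, sub-Gaussian and well conditioned. The interaction matrix has magnitude $\tau$. It either has bounded rank and small leverages, or is a fixed sparse pattern satisfying a calmness condition (a stronger condition if $p$ is fixed). For penalties $n^{1/3}p^{2/3}\ll\lambda\ll\tau^{1/3}(np)^{1/2}$, the estimator discards every redundant component. To first order in Euclidean norm, it then equals the oracle fit at a penalty-minimizing completion of the unobserved diagonal. When that completion is unique, the error is asymptotically normal in this norm, with the known-rank covariance. For this oracle property the upper limit is necessary whenever interactions are present. The order of the lower limit is necessary when $r$ is too large and, in the sparse case, two loci are inactive. Calmness cannot be dropped.

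**Key words:** Asymptotic normality; Gene–gene interactions; Over-parametrization; Rank selection; Schatten quasi-norm; Singular model.

## 1. Introduction

A study of $p$ loci involves $\binom p2$ pairwise gene–gene interactions (G×G), often more than there are subjects. For a response $Y$ and genotypes $g=(g_1,\ldots,g_p)^T$, Hung et al. (2016) reduced the dimension through the model

$$Y=\gamma+\xi^Tg+\sum_{j<l}\eta_{jl}g_jg_l+\varepsilon,\qquad \eta=\eta^T,\quad \operatorname{rank}(\eta)\le r.\tag{1}$$

They wrote $\eta=A\operatorname{diag}(u)A^T$ and put a ridge penalty of weight $\lambda$ on all parameters. Their Theorem 1 states that the fitted coefficients are asymptotically normal if $\lambda=o(n^{1/2})$. It takes $p$ fixed and the parameter space bounded. Its regularity conditions, as listed in the preprint arXiv:1304.3769, require a Jacobian of locally constant rank, as in Shapiro (1986).

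That theorem leaves three difficulties. (i) The true rank is unknown, and redundant columns of $A$ typically violate the constant-rank condition. (ii) The model is most useful when $n\ll p^2$. (iii) The diagonal of $\eta$ does not enter (1), and for sparse interactions it is often not identified even when the rank is known.

Related work treats parts of these difficulties in other models. In fixed dimension, Bach (2008) showed that the nuclear norm penalty at root-$n$ tuning does not select the rank consistently, and he repaired it with weights from a full least squares fit. Choudhury, Das, and Chatterjee (2026) obtained limit laws and a bootstrap for the unweighted estimator. In high dimension, Rohde and Tsybakov (2011) proved prediction bounds for Schatten penalties, while Bunea, She, and Wegkamp (2011) and Gui, Han, and Gu (2016) proved rank recovery. These three papers give no limit distribution.

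Entrywise normality was established by Chen et al. (2019), Xia and Yuan (2021), and Chernozhukov et al. (2023). They use debiasing or sample splitting, with a known or consistently estimated rank. Choi, Kwon, and Liao (2023) allow a bounded over-specified rank, using external weights and in general losing efficiency. In these four papers the data are noisy entries of an identified matrix. Model (1) has rank-one measurements, which lack the usual restricted isometry property when $n\ll p^2$ (see Cai and Zhang, 2015).

The aim of this article is to treat (i)–(iii) together, without changing the criterion. The ridge penalty on $(A,u)$ is a Schatten-$2/3$ penalty on $\eta$, and we determine, up to a constant factor, the range of $\lambda$ in which it removes the redundant rank at no first-order cost. To our knowledge, no such distributional result was available for an unbounded working rank with $n\ll p^2$, or for an unidentified diagonal with growing $p$. For fixed $p$, the exponents $1/3$ and $1/2$ are those found by Knight and Fu (2000) for bridge regression with vector coefficients.

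We use the following notation. The operator $\operatorname{vecp}$ lists the entries below the diagonal, and $\pi(\eta)$ is $\eta$ with its diagonal set to zero. Put $\alpha=(\gamma,\xi^T)^T$, $\beta(\alpha,\eta)=(\alpha^T,\operatorname{vecp}(\eta)^T)^T$ and $x=(1,g^T,\operatorname{vecp}(gg^T)^T)^T$. From $n$ independent observations we form the response vector $\mathbf Y$, the error vector $\boldsymbol\varepsilon$ and the design matrix $X$. Let $V=E(xx^T)$, $V_n=X^TX/n$, $\langle\beta,\beta'\rangle_V=\beta^TV\beta'$ and $\delta=(p/n)^{1/2}$. The Euclidean, Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$.

Section 2 states the main theorem, and Section 3 shows that its tuning range is sharp. Section 4 gives consequences for inference, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. Inference with an Over-Specified Rank

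### 2.1. *The Estimator and Its Induced Penalty*

For $\lambda>0$, let $(\hat\alpha,\hat A,\hat u)$ be any measurable global minimizer of

$$\tfrac12\|\mathbf Y-X\beta(\alpha,A\operatorname{diag}(u)A^T)\|^2+\tfrac\lambda2\left(\|\alpha\|^2+\|A\|_F^2+\|u\|^2\right)\tag{2}$$

over $\alpha\in\mathbb R^{p+1}$, $A\in\mathbb R^{p\times r}$ and $u\in\mathbb R^r$. Put $\hat\eta=\hat A\operatorname{diag}(\hat u)\hat A^T$ and $\hat\beta=\beta(\hat\alpha,\hat\eta)$. Let $N(\eta)=\sum_j\sigma_j(\eta)^{2/3}$, where the $\sigma_j$ are the singular values.

LEMMA 1. *If $\operatorname{rank}(\eta)\le r$, the minimum of $(\|A\|_F^2+\|u\|^2)/2$ over all factorizations of $\eta$ is $\kappa N(\eta)$, where $\kappa=3\cdot2^{-5/3}$.*

Identities of this kind are known (Shang, Liu, and Cheng, 2016; Fan et al., 2019; Giampouras et al., 2020).

Call a symmetric $\eta$ a *completion* of $B$ if $\pi(\eta)=B$. The data identify only the true off-diagonal matrix $B_0$, and the penalty chooses among its completions.

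If $\eta=U\Lambda U^T$ is a reduced spectral decomposition of rank $s$, the tangent space to the rank-$s$ matrices is $T(\eta)=\{UG^T+GU^T:G\in\mathbb R^{p\times s}\}$. Let $\Delta=\Delta(\eta)$ be the Jacobian of $\beta$ with respect to $(\alpha,A,u)$ at a factorization with exactly $s$ columns. Its column space is $L(\eta)=\{\beta(\alpha,\eta'):\alpha\in\mathbb R^{p+1},\ \eta'\in T(\eta)\}$. Define

$$S_n(\eta)=n^{-1/2}\Delta(\Delta^TV\Delta)^+\Delta^TX^T\boldsymbol\varepsilon,\qquad \Sigma(\eta)=\sigma^2\Delta(\Delta^TV\Delta)^+\Delta^T.$$

Thus $\Sigma(\eta)$ is the covariance of Hung et al. (2016) evaluated at the correct rank, and $S_n(\eta)$ is the corresponding oracle linear term.

### 2.2. *Conditions*

The constants $K$ and $\sigma>0$ are fixed. The symbols $\psi_2$ and $\psi_1$ denote the sub-Gaussian and sub-exponential norms.

**(A1)** $Y=x^T\beta_0+\varepsilon$, where $\beta_0=\beta(\alpha_0,B_0)$, $\|\alpha_0\|\le K$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $g$.

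**(A2)** $|g_j|\le K$, and $\|v^Tg\|_{\psi_2}\le K\|v\|$ for all $v$. For every $\beta$ with zero intercept, $\operatorname{var}(x^T\beta)\ge\|\beta\|^2/K$ and $\|x^T\beta-Ex^T\beta\|_{\psi_1}\le K\|\beta\|$.

**(A3)** Either $p$ and the law of $g$ are fixed, or $p\to\infty$ and $p\log^3n=o(n)$.

For fixed $p$, (A2) asks only for bounded genotypes and a positive definite $V$. For growing $p$ it permits linkage disequilibrium. For example, it holds for centered genotypes in independent blocks of bounded size, if every configuration of a block has probability bounded below. The variance bound then follows from the Hoeffding decomposition, and the tail bound from the Hanson–Wright inequality under convex concentration (Adamczak, 2015).

The interactions follow one of two settings. In both, the scale $\tau=\tau_n\in(0,K]$ may tend to zero.

**(D) Diffuse.** $B_0=\pi(\eta_0)$, where $\eta_0=U\Lambda U^T$ has fixed rank $s$ with $1\le s\le r$, $\tau\le|\Lambda_{ll}|\le K\tau$, and $\mu=\max_j(UU^T)_{jj}\le1/(128s^2)$. Put $\mathcal F=\{\eta_0\}$.

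**(S) Sparse.** $B_0$ equals $\tau B_*$ in its leading $k\times k$ block and is zero elsewhere. Here $k$, $B_*$ and $r_*=\min(r,k)$ are fixed, and $B_*$ has a completion of rank at most $r_*$. For $k\times k$ matrices let

$$h(B)=\min\{N(\eta):\pi(\eta)=B,\ \operatorname{rank}(\eta)\le r_*\},\qquad\min\emptyset=\infty.$$

Let $\mathcal F_*$ be the compact set of minimizers at $B_*$, and let $\mathcal F$ be $\tau\mathcal F_*$ padded with zeros.

The estimator is not told $k$ or the location of the block. Following Clarke (1976), call $B_*$ *calm* if, for some $C_1>0$,

$$h(B)\ge h(B_*)-C_1\|B-B_*\|_F\quad\text{for all }B.\tag{3}$$

Call a completion $\eta$ *clean* if the nearby completions of the same rank form a smooth manifold whose dimension is that of the space of diagonal matrices in $T(\eta)$. This is the usual notion of clean intersection. Call $B_*$ clean if every member of $\mathcal F_*$ is clean. Neither condition requires the diagonal to be identified.

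PROPOSITION 1. *The following hold for every admissible $r$.*

*(a) A clean pattern is calm.*

*(b) A direct sum of blocks is clean if each block has at most three loci or lies outside a certain Lebesgue-null set.*

*(c) Let $B_*=\pi(aa^T)$, where $a$ has at least three nonzero entries and $\max_ja_j^2\le\|a\|^2/2$. Then $\mathcal F_*=\{aa^T\}$, the map $\pi$ is injective on $T(aa^T)$, and $B_*$ is clean.*

Part (b) covers the global null. It also covers example (5) and model M1 of Hung et al. (2016), and almost every draw of their model M2, provided $r$ is large enough for (1) to hold.

### 2.3. *Asymptotic Properties*

The tuning conditions are

$$\lambda\ge C_0n^{1/3}p^{2/3}\quad\text{and}\quad\lambda/n^{1/3}\to\infty,\tag{4}$$

$$\lambda=o\{\tau^{1/3}(np)^{1/2}\}.\tag{5}$$

THEOREM 1. *Assume (A1)–(A3). Assume either (D), or (S) with $B_*$ calm if $p\to\infty$ and clean if $p$ is fixed. Let $\eta^*$ be a member of $\mathcal F$ nearest to $\hat\eta$. There is a constant $C_0$ such that (4) and (5) imply the following, however large $r\le p$ may be.*

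*(a) $\|\hat\eta-\eta^*\|_F=o_P(\tau)$, $P\{\operatorname{rank}(\hat\eta)=\operatorname{rank}(\eta^*)\}\to1$, and*

$$\|\sqrt n(\hat\beta-\beta_0)-S_n(\eta^*)\|=o_P(\sqrt p).\tag{6}$$

*(b) For each fixed member $\eta$ of $\mathcal F$, $\operatorname{tr}\Sigma(\eta)\asymp p$, and there is $\Gamma(\eta)\sim\mathcal N\{0,\Sigma(\eta)\}$ with $\|S_n(\eta)-\Gamma(\eta)\|=o_P(\sqrt p)$. In particular, if $\mathcal F=\{\eta_0\}$, then*

$$\|\sqrt n(\hat\beta-\beta_0)-\Gamma(\eta_0)\|^2\big/\operatorname{tr}\Sigma(\eta_0)\to_P0.$$

*(c) Suppose that $\mathcal F=\{\eta_0\}$ and $\|\eta'\|_F\le K\|\pi(\eta')\|_F$ on $T(\eta_0)$, as happens under (D) and in Proposition 1(c). If also $\lambda=o(\tau^{1/3}n^{1/2})$, then $\|\sqrt n(\hat\beta-\beta_0)-\Gamma(\eta_0)\|\to_P0$.*

Under (S), a fixed member means $\tau$ times a fixed element of $\mathcal F_*$. For fixed $p$ and a unique fixed $\eta_0$, part (b) reads $\sqrt n(\hat\beta-\beta_0)\to_d\mathcal N\{0,\Sigma(\eta_0)\}$. This is the conclusion of Hung et al. (2016) at the true rank, now obtained at every larger working rank. Part (c) controls all linear contrasts at once, and its conditions force $p^4=o(n\tau^2)$.

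REMARK 1. *Conditions (4) and (5) can be met together exactly when $\delta=o(\tau)$, that is, when the signal dominates the estimation error. If $\tau$ is bounded away from zero, $\lambda=n^{5/12}p^{7/12}$ satisfies both and involves no unknown constant.*

REMARK 2. *If every member of $\mathcal F$ has rank exactly $r$, there is nothing to discard. Parts (a) and (b) then hold with (4) weakened to $\lambda\tau^{2/3}/p\to\infty$.*

## 3. Sharpness of the Conditions

Say that the *oracle property* holds if $\operatorname{rank}(\hat\eta)=O_P(1)$ and (6) holds for some random $\eta^*\in\mathcal F$. The rank requirement is automatic for bounded $r$.

THEOREM 2. *Assume (A1)–(A3) and $\delta=o(\tau)$. In (a) and (b), assume also the conditions on $B_0$ in Theorem 1 and the oracle property.*

*(a) If $B_0\ne0$, then (5) holds.*

*(b) Suppose that $r$ exceeds the rank of every member of $\mathcal F$, and that $p\ge k+2$ under (S). Then $\liminf\lambda/(n^{1/3}p^{2/3})>0$ and $\lambda/n^{1/3}\to\infty$.*

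*(c) Under (S), if $B_*$ is not calm, there is a sequence $\lambda$ with $\lambda/(n^{1/3}p^{2/3})\to\infty$ that satisfies (5) and for which the oracle property fails.*

Under the conditions of (a) and (b), only the value of $C_0$ is left undetermined. For a sparse pattern with $p\to\infty$ and $\delta=o(\tau)$, the two theorems show that the oracle property holds throughout the range (4)–(5) if and only if the pattern is calm.

## 4. Consequences for Inference

### 4.1. *Limit Laws When the Completion Is Not Unique*

COROLLARY 1. *Assume (A1)–(A3) and (S), with $p$ fixed, $\tau=1$ and $B_*$ clean. Let $n^{1/3}\ll\lambda\ll n^{1/2}$. Then $\sqrt n(\hat\beta-\beta_0)$ converges in law to the $\|\cdot\|_V$-projection of $\mathcal N(0,\sigma^2V^{-1})$ onto $\mathcal C=\bigcup_{\eta\in\mathcal F}L(\eta)$. The limit is normal if and only if $\mathcal C$ is a linear space.*

Projections onto cones are familiar from Chernoff (1954) and Drton (2009). Here the penalty selects the cone, which can be a proper subset of the coefficient space even when $r=p$.

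Consider a single interacting pair with unit effect. The two eigenvalues of any $2\times2$ completion differ by at least 2. Hence $N\ge2^{2/3}$, with equality only at

$$\begin{pmatrix}1&1\\1&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}-1&1\\1&-1\end{pmatrix}.$$

For $j\ge3$, the two tangent spaces impose $\eta_{1j}=\eta_{2j}$ and $\eta_{1j}=-\eta_{2j}$, respectively. So for $p\ge3$ and $\lambda$ in this range, the simplest sparse model has a non-normal limit at every working rank.

### 4.2. *Wald Intervals with Many Loci*

With $\hat\Delta=\Delta(\hat\eta)$ and $\hat\sigma^2=\|\mathbf Y-X\hat\beta\|^2/n$, let

$$\hat\Sigma=\hat\sigma^2\hat\Delta(\hat\Delta^TV_n\hat\Delta)^+\hat\Delta^T.$$

COROLLARY 2. *Under the conditions of Theorem 1(a), suppose that $p\to\infty$, $B_0\ne0$ and $\mathcal F$ is finite. Give the interaction coordinates weights $w_j\propto\Sigma_{jj}(\eta^*)$ that sum to one. Then for every $z>0$, with $\Phi$ the standard normal distribution function,*

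$$\sum_jw_j\,1\left\{|\hat\beta_j-\beta_{0j}|\le z(\hat\Sigma_{jj}/n)^{1/2}\right\}\to_P2\Phi(z)-1.$$

Wald intervals therefore have nominal coverage on variance-weighted average, even in the single-pair example. Under (S), pairs of two inactive loci receive weight zero, and the corollary makes no claim about them.

## 5. Discussion

The penalty in (2) was introduced to stabilize the fit, but in the range (4)–(5) it also selects the rank. A generous $r$ then costs nothing to first order: the squared error has order $p/n$ even when $r=p$.

Several restrictions remain. The results concern global minimizers and deterministic $\lambda$, so they do not cover the output of a particular algorithm or of cross-validation. The true rank is bounded, and an under-specified $r$ is not treated. Outside the range of Theorem 1(c), the approximation concerns the whole vector and its coordinates on average, and it need not hold for a prespecified coordinate.

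## Appendix A. Matrix Arguments

Constants $c,C>0$ depend only on $K$, $\sigma$, and $s$ or $(B_*,r_*)$, unless stated otherwise. Let $N_0$ be the common value of $N$ on $\mathcal F$. For $\beta=\beta(\alpha,\eta)$ put $\|\beta\|_\#=\|\alpha\|+\|\pi(\eta)\|_*$. We use three facts.

First, $N(\eta+\eta')\le N(\eta)+N(\eta')$ (Rotfel'd, 1967).

Second, let $I$ be a uniformly random set of loci, with coordinate projection $P_I$. The decoupling identity $\pi(\eta)=4E(P_I\eta P_{I^c})$ gives

$$\|\pi(\eta)\|_*\le4\max_I\|P_I\eta P_{I^c}\|_*\le4\operatorname{rank}(\eta)^{1/2}\|\pi(\eta)\|_F.\tag{7}$$

By (A2), $\|E(gg^T)\|_{op}\le C$, and hence

$$c\|\pi(\eta)\|_F\le\|\beta\|_V\le C\|\beta\|_\#,\qquad\|\beta\|_\#\le C\{\|\beta\|_V+\|\pi(\eta)\|_*\}.\tag{8}$$

So $\|\beta\|$, $\|\beta\|_V$ and $\|\beta\|_\#$ are equivalent when $\eta$ has bounded rank. We use this without comment.

Third, let $\eta$ have rank $s$ and nonzero singular values at least $t$, and let $\operatorname{rank}(\eta')\le s$. By Weyl's inequality,

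$$|N(\eta')-N(\eta)|\le st^{-1/3}\|\eta'-\eta\|_{op},\tag{9}$$

and the implied lower bound on $N(\eta')$ holds for $\eta'$ of any rank. If $\operatorname{rank}(\eta')\le s$ and $\|\eta'-\eta\|_{op}\le t/2$, the Schur complement of $\eta'$ in an eigenbasis of $\eta$ vanishes. Therefore

$$\operatorname{dist}_F\{\eta'-\eta,T(\eta)\}\le2\|\eta'-\eta\|_F^2/t.\tag{10}$$

*Proof of Lemma 1.* For a column $A_j$, the arithmetic–geometric mean inequality gives $(\|A_j\|^2+u_j^2)/2\ge\kappa(|u_j|\|A_j\|^2)^{2/3}$. Sum over $j$ and use subadditivity. A spectral decomposition scaled so that $\|A_j\|^2=2u_j^2$ attains equality. ∎

*Proof of Proposition 1.* (a) Near a clean completion of rank $s$, choose coordinates $(y,z)$ on the rank-$s$ manifold in which the completions are $\{z=0\}$. The derivative of $\pi$ in $z$ is injective there. Hence, for nearby $\eta'$ of rank $s$,

$$\operatorname{dist}_F(\eta',\text{rank-}s\text{ completions})\le C\|\pi(\eta')-B_*\|_F.\tag{11}$$

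Also, $\dim L(\cdot)$ is constant on the nearby rank-$s$ completions.

If (3) fails, there are $\eta_m$ of rank at most $r_*$ with $N(\eta_m)<h(B_*)-mt_m$, where $t_m=\|\pi(\eta_m)-B_*\|_F$. Then $t_m\to0$, and a subsequence converges to a member of $\mathcal F_*$, of rank $s$ say. Let $R_m\to0$ be what remains of $\eta_m$ after its $s$ largest spectral terms are removed. Apply (11) and (9) to $\eta_m-R_m$ to get

$$N(\eta_m)\ge h(B_*)-C(t_m+\|R_m\|_F)+N(R_m).$$

Since $N(R_m)\ge\|R_m\|_F^{2/3}$, this is a contradiction for large $m$.

(c) The condition on $a$ is the polygon inequality, used for a related purpose by Saunderson et al. (2012). It gives complex $z_j$ of modulus one with $\sum a_j^2z_j=0$. The vector $v=(a_jz_j)$ is orthogonal to $a$ and has the same coordinate moduli. So every completion satisfies $a^T\eta a-v^*\eta v=\|a\|^4$, and hence $\|\eta\|_*\ge\|a\|^2$. Thus $N(\eta)\ge\|\eta\|_*^{2/3}\ge N(aa^T)$, strictly unless $\eta$ has rank one.

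A rank-one completion is determined by $\eta_{jj}=\eta_{jl}\eta_{jm}/\eta_{lm}$, where $l,m$ are two other indices in the support of $a$. Finally, if $ab^T+ba^T$ is diagonal, then $b_j/a_j=-b_l/a_l$ for all distinct $j,l$ in the support. This forces $b=0$ on the support, and then off it. Injectivity makes the completion isolated and clean.

(b) A completion is clean if $\pi$ maps $T(\eta)$ onto all zero-diagonal matrices, by the implicit function theorem. By Sard's theorem, applied to each rank, this holds at every completion of almost every block. It also holds whenever the kernel has dimension at most one, since $T(\eta)$ and the identity then span all symmetric matrices. For a connected block of at most three loci, the only other case is $\pm aa^T$ with three nonzero entries, where $\pi$ is injective on $T$ as just shown.

For a direct sum, nearby completions of the same total rank have the same block ranks. A diagonal matrix lies in $T(\eta)$ exactly when its quadratic form vanishes on $\ker\eta$, and this condition also splits over blocks. So direct sums of clean completions are clean. ∎

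Under (S) with $p\to\infty$, let $L^-(\eta)$ consist of the elements of $L(\eta)$ with no interactions in the leading block. Let $L^+(\eta)$ be $L^-(\eta)$ plus all interactions in that block. In the other cases put $L^\pm=L$. Always $L^-\subset L\subset L^+$, and $\dim L^+-\dim L^-=o(p)$.

LEMMA 2. *Assume the conditions on $B_0$ in Theorem 1, and let $\delta=o(\tau)$. In (a)–(c), $\eta$ has rank at most $r$ and may depend on $n$.*

*(a) For a constant $C_1$,*

$$\Psi(\eta):=N(\eta)-N_0+C_1\tau^{-1/3}\|\pi(\eta)-B_0\|_F\ge0.$$

*Put $c_1=(2C_1)^{-3}$. Then $N(R)\le2\Psi(\eta)$ for any sum $R$ of spectral terms of $\eta$ with $\|R\|_{op}\le c_1\tau$. The same bound holds if $R$ is what remains after the $m$ largest terms are removed, for a suitable constant $m$. In particular, the nonzero singular values of members of $\mathcal F$ exceed $c_1\tau$.*

*(b) If $\Psi(\eta)=o(\tau^{2/3})$ and $\|\pi(\eta)-B_0\|_F=o(\tau)$, then $\operatorname{dist}_F(\eta,\mathcal F)=o(\tau)$.*

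*(c) Suppose $\eta^*\in\mathcal F$ has the same rank as $\eta$, $\|\eta-\eta^*\|_F=o(\tau)$ and $\|\pi(\eta)-B_0\|_F=O(\delta)$. Then $\beta(\alpha,\eta)-\beta_0$ is within $o(\delta)$ of $L^+(\eta^*)$ in $\|\cdot\|_\#$.*

*(d) For a fixed member $\eta=U\Lambda U^T$ of $\mathcal F$, each $H\in L(\eta)$ equals $\beta(\alpha_H,UG^T+GU^T)$, where $G$ is linear in $H$ and $\|G\|_F\le C_\eta\|H\|_V$.*

*Proof.* Under (D), write $\eta-\eta_0=J=J_T+J_\perp$, with $J_T\in T(\eta_0)$ and $J_\perp$ orthogonal to it. Projection onto $T(\eta_0)$ multiplies the Frobenius norm of a diagonal matrix by at most $(2\mu)^{1/2}$. Hence

$$\|J_T\|_F\le\|\pi(J)\|_F+\|J\|_F/(8s).\tag{12}$$

This holds for any symmetric $J$, and it gives (d). Together with (10) it gives (c).

If $\|J\|_F\le8s\|\pi(J)\|_F$, then $\Psi\ge0$ by (9). Otherwise $\|J_T\|_F\le\|J\|_F/(4s)$. As $J_T$ has rank at most $2s$,

$$N(\eta)-N_0\ge N(J_\perp)-N(J_T)\ge\{(3/4)^{2/3}-(1/2)^{2/3}\}\|J\|_F^{2/3}.$$

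These two alternatives prove $\Psi\ge0$ and (b).

Under (S), let $\eta_{11}$ be the leading block. Since $\sigma_j(\eta)\ge\sigma_j(\eta_{11})$, calmness gives $\Psi\ge0$. For (b), rescale to $\tau=1$. Every limit point of the bounded sequence $\eta_{11}$ lies in $\mathcal F_*$, so $N(\eta)-N(\eta_{11})\to0$. This is a sum of nonnegative differences of bounded terms. Cubing the terms gives $\|\eta\|_F^2-\|\eta_{11}\|_F^2\to0$, which proves (b).

For (c) with $p\to\infty$, the matrices $\eta$ and $\eta_{11}$ eventually have equal rank. So the columns of $\eta_{12}$ lie in the range of $\eta_{11}$, and $\eta_{22}=\eta_{21}\eta_{11}^+\eta_{12}$. Here $\|\eta_{12}\|_F=O(\delta)$, so $\|\eta_{22}\|_F=O(\delta^2/\tau)$. The range projections of $\eta_{11}$ and $\eta^*$ differ by $o(1)$, and (c) follows.

For (c) with $p$ fixed, pass to a subsequence on which $\eta^*/\tau$ converges. Padding with zeros preserves cleanness. By (11), $\eta$ is within $O(\delta)$ of a completion $\eta'$ of the same rank. Now apply (10) at $\eta'$, and note that the projections onto $T(\eta')$ and $T(\eta^*)$ differ by $o(1)$.

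For (d), the last $p-k$ rows of $G$ are read from the off-diagonal block. The first $k$ rows come from a fixed finite-dimensional right inverse.

It remains to bound $N(R)$ in both settings. We have $\|R\|_F\le\|R\|_{op}^{1/3}N(R)$. So if $\|R\|_{op}\le c_1\tau$,

$$0\le\Psi(\eta-R)\le\Psi(\eta)-N(R)+C_1\tau^{-1/3}\|R\|_F\le\Psi(\eta)-N(R)/2.$$

If the remainder after $m$ terms has $\|R\|_{op}>c_1\tau$, then $N(\eta-R)\ge m(c_1\tau)^{2/3}\ge N_0$ for a large constant $m$. In that case $N(R)\le\Psi(\eta)$. ∎

## Appendix B. The Design

Let $Z=V^{-1}X^T\boldsymbol\varepsilon/n$, and let $\Pi_L$ be the $V$-orthogonal projection onto $L$. Write $\Pi_\eta$ and $\Pi^\pm_\eta$ when $L$ is $L(\eta)$ or $L^\pm(\eta)$. Then $S_n(\eta)=\sqrt n\,\Pi_\eta Z$, and $E\|\Pi_LZ\|_V^2=\sigma^2\dim(L)/n$ for deterministic $L$.

For $w\in\mathbb R^n$ put $W(w)=\sum_iw_i\tilde g_i\tilde g_i^T$, where $\tilde g_i$ is the genotype vector of subject $i$ preceded by a 1. Duality gives $|w^TX\beta|\le C\|W(w)\|_{op}\|\beta\|_\#$.

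LEMMA 3. *Assume (A1)–(A3). Fix $\nu\ge1$ and put $p'=p+\nu$. The constants below do not depend on $\nu$.*

*(a) With probability at least $1-C\exp(-\nu)-o(1)$, $\|W(\boldsymbol\varepsilon)\|_{op}\le C(np')^{1/2}$, and this remains true after any one observation is deleted.*

*(b) With probability tending to one, $\|W(w)\|_{op}\le C(p\|w\|_\infty+\sqrt n\|w\|)$ for all $w$.*

*(c) With probability tending to one, $\sqrt n\|\beta\|_V\le C\|X\beta\|+C\sqrt p\|\beta\|_\#$ for all $\beta$, and this remains true after any one observation is deleted.*

*(d) Uniformly over $\|\beta\|_\#\le1$, we have $\beta^TV_n\beta\ge\|\beta\|_V^2-o_P(1)$ and $\beta^T(V_n-V)\beta'=o_P(1)$, for any deterministic $\beta'$ with $\|\beta'\|_V\le1$.*

*(e) If $L$ is deterministic of dimension $d$ and $d\log^3n=o(n)$, the matrix $\Omega$ of the form $V_n$ in a $V$-orthonormal basis of $L$ satisfies $\|\Omega-I\|_{op}=O_P\{(d\log^3n/n)^{1/2}\}$.*

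*(f) Let $L$ be deterministic of dimension $O(p)$. Let $v\in\mathbb R^p$ be the image of $\Pi_LZ$ under a deterministic linear map of bounded norm on $(L,\|\cdot\|_V)$. Then $\|X\beta(0,vv^T)\|=O_P(\sqrt n\,\delta^2)$.*

*Proof.* We use standard net, Bernstein, symmetrization and contraction inequalities (Ledoux and Talagrand, 1991; Vershynin, 2018).

(a) For fixed $w$, Bernstein's inequality on a $1/4$-net of size $9^{p+1}$ gives, with probability at least $1-2\exp(-\nu)$,

$$\|W(w)\|_{op}\le C\left(\sqrt{p'}\|w\|+p'\|w\|_\infty+\left|\textstyle\sum_i w_i\right|\right).$$

Condition on $\boldsymbol\varepsilon$, and use $\|\boldsymbol\varepsilon\|\le C\sqrt n$, $\|\boldsymbol\varepsilon\|_\infty\le C\sqrt{\log n}$ and $|\sum\varepsilon_i|\le C\sqrt{n\nu}$. A single term has norm at most $Cp\sqrt{\log n}\le C\sqrt{np}$. The same display gives $E\|W(w)\|_{op}\le C\sqrt{np}$ for independent random signs $w_i$.

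(b) A union bound over the net and over all index sets $I$ gives, with probability tending to one,

$$\Big\|\sum_{i\in I}\tilde g_i\tilde g_i^T\Big\|_{op}\le C\{p+|I|\log(3n/|I|)\}\le C\Big\{p+\sum_{l\le|I|}\log(3n/l)\Big\}.$$

Take $I=\{i:|w_i|>t\}$ and integrate over $0<t<\|w\|_\infty$. Then apply Cauchy–Schwarz with $\sum_{l\le n}\log^2(3n/l)\le Cn$.

(c) We use the small-ball method of Mendelson (2015). If $\|\beta\|_V=1$, then $E(x^T\beta)^4\le C$, so $E\min(|x^T\beta|,1)\ge c$. Consider the class $\|\beta\|_V=1$, $\|\beta\|_\#\le c_2/\delta$. By symmetrization and contraction, the expected uniform deviation of the sample mean of $\min(|x^T\beta|,1)$ is at most $Cc_2$.

Choose $c_2$ small. By bounded differences, the sample mean exceeds $c/2$ on the whole class with probability tending to one. Deleting one term changes it by at most $1/n$. The inequality follows on the class, and for unit vectors outside it the last term suffices.

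(d) The same argument applies to $\min\{(x^T\beta)^2,M^2\}$, with deviation $O_P(M\delta)$ and truncation bias $O(M^{-2})$. Take $M=\delta^{-1/2}$. For the second claim, truncate $x^T\beta'$ at $C\log n$. With probability tending to one no observation is affected, and the expectation changes by $o(1)$ uniformly. Contraction gives a deviation $O_P(\delta\log n)$.

(e) For independent copies $y_i$ of a vector with $E(yy^T)=I_d$, the inequality of Rudelson (1999) gives $E\|n^{-1}\sum y_iy_i^T-I\|_{op}\le C(\zeta+\zeta^2)$, where $\zeta^2=\log(2d)E\max_i\|y_i\|^2/n$. Here the coordinates have bounded $\psi_1$ norm, so $E\max_i\|y_i\|^2\le Cd\log^2n$.

(f) Condition on a design with $\|\Omega\|_{op}\le2$. Then $v$ is centered normal with covariance at most $CI/n$. The $i$th entry of $X\beta(0,vv^T)$ is $\{(\sum_jg_{ij}v_j)^2-\sum_jg_{ij}^2v_j^2\}/2$, whose conditional $L^2$ norm is at most $Cp/n$. ∎

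LEMMA 4. *Assume (A1)–(A3) and the conditions on $B_0$ in Theorem 1. Put $D_n=\sup_{\mathcal F}\|\Pi_\eta^+Z\|_V^2$. Then $D_n=O_P(\delta^2)$ and $\sup_{\mathcal F}\|(\Pi^+_\eta-\Pi_\eta)Z\|_V=o_P(\delta)$. For every $t>0$ there are finitely many fixed members $\eta_l$ such that, for large $n$, $D_n\le\max_l\|\Pi_{\eta_l}Z\|_V^2+t\delta^2$ with probability at least $1-t$.*

*Proof.* Only (S) needs an argument. All the spaces lie in the space $L_0$ of coefficient vectors whose interactions involve one of the first $k$ loci. Its dimension is $O(p)$, so $\|\Pi_{L_0}Z\|_V=O_P(\delta)$.

The projections $\Pi^\pm_\eta$ are continuous in $\eta/\tau\in\mathcal F_*$, uniformly in $n$. For $p\to\infty$, the spaces $L^\pm$ depend only on the range projection of $\eta$, in a Lipschitz way, and that projection is continuous by Lemma 2(a). For fixed $p$, use also the local constancy of $\dim L$ noted after (11).

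At each fixed $\eta$, $E\|(\Pi_\eta^+-\Pi_\eta^-)Z\|_V^2=o(\delta^2)$. A finite net of $\mathcal F_*$ makes this negligibility uniform in probability. The same net and the inclusions $L^-\subset L\subset L^+$ give the remaining claims. ∎

## Appendix C. Proof of Theorem 1

Write $e=\beta(\alpha,\eta)-\beta_0$ and $\hat e=\hat\beta-\beta_0$. By Lemma 1, the estimator minimizes

$$Q(\alpha,\eta)=\tfrac12\|Xe\|^2-\boldsymbol\varepsilon^TXe+\kappa\lambda\{N(\eta)-N_0\}+\tfrac\lambda2(\|\alpha\|^2-\|\alpha_0\|^2)$$

over $\operatorname{rank}(\eta)\le r$. The minimum $\hat Q$ is at most zero. Conditions (4) and (5) imply $\delta=o(\tau)$. Fix $\nu$, and put $\rho=p'n^{1/2}\lambda^{-3/2}$. By (4), $\rho\le C_0^{-3/2}+o(1)$.

*Step 1: a rate that does not depend on $r$.* Work on the events of Lemma 3(a)–(c), with $\|\boldsymbol\varepsilon\|\le C\sqrt n$ and $\|\boldsymbol\varepsilon\|_\infty\le C\sqrt{\log n}$. Let $R$ be the remainder of $\hat\eta$ after $m$ terms, as in Lemma 2(a). Put

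$$y=\|X\hat e\|,\quad f=\sqrt n\|\hat e\|_V,\quad z=(np')^{1/2}\|\hat e\|_\#,\quad a=\lambda N(R).$$

From $\hat Q\le0$, Lemma 3(a) and (5), we get $y^2+\lambda\Psi(\hat\eta)\le Cz$. Lemma 2(a) then gives $a\le Cz$. Comparing (2) with its value at the truth gives $a\le\lambda N(\hat\eta)\le Cn$. Lemma 3(c) gives $f\le C(y+z/\sqrt n)$.

Each block $P_I(\hat\eta-\eta^*)P_{I^c}$ has Frobenius norm at most $C\|\hat e\|_V$. After the first $m+\operatorname{rank}(\eta^*)$, its singular values are dominated by those of $R$. Hölder's inequality gives $\sum t_j\le(\sum t_j^{2/3})^{3/4}(\sum t_j^2)^{1/4}$ for $t_j\ge0$. With (7) and (8), this yields

$$\|\hat e\|_\#\le C\|\hat e\|_V+CN(R)^{3/4}\|\hat e\|_V^{1/2},\quad\text{that is,}\quad z\le C\sqrt{p'}f+C\rho^{1/2}a^{3/4}f^{1/2}.$$

The preceding bounds give

$$a^{3/4}f^{1/2}\le Ca^{3/4}y^{1/2}+C(a/n)^{1/4}(az)^{1/2}\le Cz.$$

Hence $z\le C(p'z)^{1/2}+C\{\rho^{1/2}+o(1)\}z$. For large $C_0$ we obtain $z\le Cp'$, so

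$$\|\hat e\|_\#\le C(p'/n)^{1/2},\qquad\|X\hat e\|^2+\lambda\Psi(\hat\eta)\le Cp'.\tag{13}$$

Since $\nu$ is arbitrary, $\|\hat e\|_\#=O_P(\delta)$ and $\Psi(\hat\eta)=O_P(p/\lambda)=o_P(\tau^{2/3})$. Lemma 2(b) gives $\|\hat\eta-\eta^*\|_F=o_P(\tau)$.

*Step 2: exact rank.* Let $\hat e^{(i)}$ be the error of a global minimizer computed without observation $i$. On the same events, Step 1 applies to all $n$ of these fits. Since $\hat e^{(i)}$ is independent of $x_i$, (A2) and a union bound give

$$\max_i|x_i^T\hat e^{(i)}|\le C(p'/n)^{1/2}\log n\le1$$

outside a further event of probability $o(1)$.

Let $\hat{\boldsymbol\varepsilon}=\boldsymbol\varepsilon-X\hat e$. Adding the optimality inequalities for the full and the deleted fit gives the familiar bound $|\hat\varepsilon_i|\le|\varepsilon_i-x_i^T\hat e^{(i)}|$, which needs no convexity. Thus $\|X\hat e\|_\infty\le C\sqrt{\log n}$. Lemma 3(a), Lemma 3(b) with $w=X\hat e$, and (13) now give

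$$\|W(\hat{\boldsymbol\varepsilon})\|_{op}\le C(np')^{1/2}.\tag{14}$$

We bound nonzero eigenvalues from below by stationarity, as Chen, Xu, and Ye (2010) did for vector coefficients. Let $t\ne0$ be an eigenvalue of $\hat\eta$, with unit eigenvector $v$. Varying $t$ gives

$$\tfrac23\kappa\lambda|t|^{-1/3}=|\hat{\boldsymbol\varepsilon}^TX\beta(0,vv^T)|\le C(np')^{1/2}.$$

Hence $\lambda|t|^{2/3}\ge cp'/\rho^2$. If $|t|\le c_1\tau$, then Lemma 2(a) and (13) give $\lambda|t|^{2/3}\le Cp'$. These are incompatible for large $C_0$, and the choice of $C_0$ does not depend on $\nu$.

So, with probability tending to one, neither $\hat\eta$ nor $\eta^*$ has a singular value in $(0,c_1\tau]$. They differ by $o_P(\tau)$, so their ranks agree.

*Step 3: an upper bound for $\hat Q$.* Take a fixed member $\eta=U\Lambda U^T$, let $H=\Pi_\eta Z$, and take $\alpha_H$ and $G$ from Lemma 2(d). Consider the feasible point

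$$\tilde\alpha=\alpha_0+\alpha_H,\qquad\tilde\eta=(U+G\Lambda^{-1})\Lambda(U+G\Lambda^{-1})^T.\tag{15}$$

Its error is $H+J$, where $J=\beta(0,G\Lambda^{-1}G^T)$. We have $\|J\|_\#=O_P(\delta^2/\tau)=o_P(\delta)$, and $\|XJ\|=o_P(\sqrt p)$ by Lemma 3(f). By (9) and (5), the penalty terms are $O_P(\lambda\tau^{-1/3}\delta)=o_P(p)$. Lemma 3(a) and (e) give $Q(\tilde\alpha,\tilde\eta)=-n\|H\|_V^2/2+o_P(p)$. By Lemma 4,

$$\hat Q\le-nD_n/2+o_P(p).\tag{16}$$

*Step 4: a matching lower bound.* Lemma 3(d), $\Psi\ge0$ and (5) give

$$\hat Q\ge\tfrac n2\|\hat e\|_V^2-n\langle Z,\hat e\rangle_V-o_P(p).\tag{17}$$

By Step 2 and Lemma 2(c), $\hat e$ is within $o_P(\delta)$ of $L^+(\eta^*)$ in $\|\cdot\|_\#$. The functional $\langle Z-\Pi^+_{\eta^*}Z,\cdot\rangle_V$ vanishes on that space, and it is bounded by $O_P(\delta)\|\cdot\|_\#$. So $Z$ may be replaced by $\Pi^+_{\eta^*}Z$ in (17). Complete the square and compare with (16):

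$$\|\hat e-\Pi^+_{\eta^*}Z\|_V^2+\left(D_n-\|\Pi^+_{\eta^*}Z\|_V^2\right)=o_P(\delta^2).\tag{18}$$

Both terms are nonnegative. Lemma 4 now gives (6), which completes (a).

For Remark 2, take $m\ge r$ in Step 1, so that $R=0$ and $\rho$ plays no role. The weaker condition on $\lambda$ still gives $\delta=o(\tau)$ and $\Psi(\hat\eta)=o_P(\tau^{2/3})$. Closeness to $\eta^*$ then forces rank $r$, and Steps 3 and 4 are unchanged.

*Step 5: part (b).* In $V$-orthonormal coordinates of $L(\eta)$, the vector $S_n(\eta)$ is $\mathcal N(0,\sigma^2\Omega)$ given $X$. Put $\Gamma=\Omega^{-1/2}S_n(\eta)$, using an independent normal vector if $\Omega$ is singular. Then $\Gamma$ has the required law, and Lemma 3(e) gives

$$\|S_n(\eta)-\Gamma\|=O_P(pn^{-1/2}\log^{3/2}n)=o_P(\sqrt p).\tag{19}$$

The nonzero eigenvalues of $\Sigma(\eta)$ are bounded above and below, and there are $\dim L(\eta)\asymp p$ of them.

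*Step 6: part (c).* Now $p^2=o(\tau\sqrt n)$. The injectivity assumption and (10) give $\|\hat\eta-\eta_0\|_F=O_P(\delta)$, and then

$$\|\hat e-\Pi_{\eta_0}\hat e\|_V=O_P(\delta^2/\tau)=o_P(n^{-1/2}).$$

Let $\hat P$ be the range projection of $\hat\eta$. For $H\in L(\eta_0)$, represented as in Lemma 2(d), define

$$\hat H=\beta(\alpha_H,\hat PUG^T+GU^T\hat P)\in L(\hat\eta).\tag{20}$$

The following bounds are uniform over $\|H\|_V\le1$. Since $\|\hat PU-U\|_F\le C\|\hat\eta-\eta_0\|_F/\tau$, we have $\|\hat H-H\|_\#=O_P(\delta/\tau)$. Optimality along a fixed-rank curve with direction $\hat H$, together with (9), gives $\hat{\boldsymbol\varepsilon}^TX\hat H=O_P(\lambda\tau^{-1/3})$. By (14),

$$\hat{\boldsymbol\varepsilon}^TXH=O_P(\lambda\tau^{-1/3}+p/\tau)=o_P(\sqrt n).$$

The left side equals $n\langle Z,H\rangle_V-n\hat e^TV_nH$. Lemma 3(e), applied to the whole coefficient space, shows that replacing $V_n$ by $V$ changes it by $O_P(p^{3/2}\log^{3/2}n)=o_P(\sqrt n)$. Hence $\|\Pi_{\eta_0}(Z-\hat e)\|_V=o_P(n^{-1/2})$. The middle expression in (19) is now $o_P(1)$, and (c) follows. ∎

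## Appendix D. Proof of Theorem 2

Under the oracle property, $\|\hat e-\Pi_{\eta^*}Z\|_\#=o_P(\delta)$ and $\|\hat e\|_\#=O_P(\delta)$.

(a) Put $b_0=\beta(0,B_0)$, which lies in $L(\eta^*)$ and has norm of order $\tau$. Split $\hat e=e_1+e_2$ into its $\alpha$ part and its interaction part. Stationarity under rescaling of $\hat\eta$ gives

$$\tfrac23\kappa\lambda N(\hat\eta)=\hat{\boldsymbol\varepsilon}^TXb_0+\hat{\boldsymbol\varepsilon}^TXe_2.$$

By Lemma 3(d), the first term is $n\langle Z-\hat e,b_0\rangle_V+o_P(n\delta\tau)=o_P(n\delta\tau)$. The second is at most $\boldsymbol\varepsilon^TXe_2+\|Xe_1\|^2/4$, which is $O_P(p)=o_P(n\delta\tau)$ by Lemma 3(a) and (e). Also $N(\hat\eta)\ge\|\pi(\hat\eta)\|_F^{2/3}\ge c\tau^{2/3}$ with probability tending to one. Thus $\lambda\tau^{2/3}=o(n\delta\tau)$, which is (5).

(b) On any subsequence with $\lambda=O(n^{1/3}p^{2/3})$, condition (5) holds. So (17) applies and gives

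$$\hat Q\ge-\tfrac n2\|\Pi_{\eta^*}Z\|_V^2-o_P(p).\tag{21}$$

We contradict this by using one spare rank to fit the interactions of locus $p$. Let $\iota$ be the $p$th coordinate vector. For $t>0$, adding $t^{-1}(t\iota+v)(t\iota+v)^T$ to a matrix changes the coefficients by

$$H_v+\beta(0,vv^T)/t,\qquad H_v=\beta(0,\iota v^T+v\iota^T),$$

and increases $N$ by at most $(t+\|v\|^2/t)^{2/3}$ when $v_p=0$.

For $\eta=U\Lambda U^T\in\mathcal F$, let $\mathcal R=\{H_v:v_p=0,\ U^Tv=0\}$. Its dimension is at least $p-1-\operatorname{rank}(\eta)\ge1$. Under (S), it is Euclidean-orthogonal to $L(\eta)$. Under (D), projection onto $T(\eta)$ multiplies the norm of $\iota v^T+v\iota^T$ by at most $\mu^{1/2}$, so by (12) the cosine of the angle between $\mathcal R$ and $L(\eta)$ is at most $1/2$.

Suppose that $p\to\infty$ and $\lambda/(n^{1/3}p^{2/3})\to0$ along a subsequence. For a fixed member $\eta$, put $L'=L(\eta)+\mathcal R$. Decompose $\Pi_{L'}Z=H+H_v$, where both parts are bounded linear functions of the sum. Form (15) from $H$, and add the rank-one term with $t=M\delta$. Let $M\to\infty$ so slowly that $\lambda(M\delta)^{2/3}=o(p)$. As in Step 3, Lemma 3(f) gives

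$$\hat Q\le-\tfrac n2\|\Pi_{L'}Z\|_V^2+o_P(p).$$

By Lemma 3(e) and conditional normality, $n\|\Pi_{L'}Z\|_V^2-n\|\Pi_\eta Z\|_V^2=\sigma^2p+o_P(p)$. Lemma 4 then gives $\hat Q\le-nD_n/2-\sigma^2p/2+o_P(p)$, contradicting (21). This proves (b) for $p\to\infty$.

Suppose that $p$ is fixed and $\lambda/n^{1/3}$ is bounded along a subsequence. Choose a unit vector $v_0$ with last coordinate zero and $\operatorname{dist}_V\{H_{v_0},L(\eta)\}\ge c$ for all $\eta\in\mathcal F$. Under (S), take the $(p-1)$th coordinate vector. Under (D), take any unit $v_0$ allowed in $\mathcal R$.

Add the rank-one term to a member of $\mathcal F$, with $v=av_0/\sqrt n$ and $t=Ma/\sqrt n$ for constants $a,M\ge1$. The event $\|\sqrt nZ-aH_{v_0}\|_V\le1$ has probability bounded away from zero. On it, this trial point and (21) give

$$(ca-1)_+^2\le(1+Ca/M)^2+C'(Ma)^{2/3}+o_P(1),$$

where $C'$ depends on the bound for $\lambda/n^{1/3}$. This fails when $M$, and then $a$, are large.

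(c) Let $\omega(t)=h(B_*)-\min_{\|B-B_*\|_F\le t}h(B)$. This function is bounded and semialgebraic, and $\omega(0+)=0$ by compactness of the sublevel sets of $N$. Failure of (3) makes $\omega(t)/t$ unbounded near zero. A positive semialgebraic function is asymptotic to a multiple of a power (Bochnak, Coste, and Roy, 1998), so $\omega(t)\sim ct^a$ with $0<a<1$.

Put $q=\delta/\tau\to0$ and $\lambda=\tau^{1/3}(np)^{1/2}q^b$, with $0<b<\min(1/3,1-a)$. Then (5) holds, and $\lambda/(n^{1/3}p^{2/3})=q^{b-1/3}\to\infty$.

Suppose the oracle property holds. The bound $\|\hat e\|_\#=O_P(\delta)$ uses only the space $L_0$ of Lemma 4, not calmness. So for some $M$, the event $\|\pi(\hat\eta)-B_0\|_F\le M\delta$ eventually has probability at least $1/2$. On it,

$$\hat Q\ge-\kappa\lambda\tau^{2/3}\omega(Mq)-O_P(p).$$

A deterministic matrix attaining $\omega(2Mq)$, scaled by $\tau$, gives $\hat Q\le-\kappa\lambda\tau^{2/3}\omega(2Mq)+O_P(p)$. The two leading terms differ by an amount of order $\lambda\tau^{2/3}q^a=pq^{a+b-1}\gg p$, a contradiction. ∎

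## Appendix E. Proofs of the Corollaries

*Proof of Corollary 1.* The set $\mathcal C$ is closed, by the continuity shown in Lemma 4. By (18), $\sqrt n\,\hat e$ is within $o_P(1)$ of a point of $\mathcal C$ that minimizes the squared distance to $\sqrt nZ$ up to $o_P(1)$. Also $\sqrt nZ\to_d\mathcal N(0,\sigma^2V^{-1})$.

The nearest point in a closed set is unique wherever the squared distance is differentiable, hence almost everywhere. At such a point, near-minimizers for nearby arguments converge to it by compactness. The continuous mapping theorem gives the limit. Its support is $\mathcal C$, so it can be normal only if $\mathcal C$ is linear. The converse is immediate. ∎

*Proof of Corollary 2.* Since $\mathcal F$ is finite, we may fix $\eta$ of rank $s\ge1$ and argue on the event $\eta^*=\eta$. Write $\Sigma=\Sigma(\eta)$ and $d=\dim L(\eta)$. We first show that $\|\hat\Sigma-\Sigma\|_*=o_P(p)$. By (13), $\hat\sigma^2\to_P\sigma^2$.

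Let $\Xi=\hat PU-U$, so that $\|\Xi\|_F=o_P(1)$. The map (20) sends $L(\eta)$ into $L(\hat\eta)$ and moves unit vectors by $o_P(1)$. Its image has bounded codimension, because $d\ge p(s+1)-O(1)$ and $\dim L(\hat\eta)\le p(s+1)+1$. So, in $V$-orthonormal coordinates, the two projections differ by $o_P(p)$ in nuclear norm.

Let $H_1,\ldots,H_d$ be a $V$-orthonormal basis of $L(\eta)$. For a subject with genotypes $g$, the functional $G\mapsto x^T\beta(0,\Xi G^T+G\Xi^T)$ has norm at most $C\sqrt p\|\Xi^Tg\|+C\|\Xi\|_F$. Averaging its square over subjects and using Lemma 3(b) gives

$$n^{-1}\sum_l\|X(\hat H_l-H_l)\|^2=o_P(p).$$

Let $\hat\Omega$ represent $V_n$ in a $V$-orthonormal basis of $L(\hat\eta)$. By the last display and Lemma 3(e), its compression to the image of (20) has trace at most $d+o_P(p)$. Hence

$$\operatorname{tr}\hat\Omega^{-1}\ge d^2/\{d+o_P(p)\}=d-o_P(p).$$

Lemma 3(d) gives $\hat\Omega^{-1}\preceq\{1+o_P(1)\}I$. Together these imply $\|\hat\Omega^{-1}-I\|_*=o_P(p)$. The Euclidean and $V$ norms are equivalent on $L(\eta)+L(\hat\eta)$, so $\|\hat\Sigma-\Sigma\|_*=o_P(p)$.

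The interaction block of $\Sigma$ has trace of order $p$. Theorem 1 and the bound just proved therefore give, with sums over $w_j>0$,

$$\sum_jw_j\frac{(\sqrt n\,\hat e_j-\Gamma_j)^2}{\Sigma_{jj}}=o_P(1),\qquad\sum_jw_j\left|\frac{\hat\Sigma_{jj}}{\Sigma_{jj}}-1\right|=o_P(1).$$

For a bounded Lipschitz $\varphi$, the variable $\sum_jw_j\varphi(\Gamma_j/\Sigma_{jj}^{1/2})$, with weights computed at the fixed $\eta$, has unconditional mean $\int\varphi\,d\Phi$. By the Gaussian Poincaré inequality its variance is $O(\|\Sigma\|_{op}/p)=O(1/p)$. Hence the weighted empirical law of the Wald pivots converges in probability to the standard normal law. ∎
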